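# On the Complexity of Optimizing Weighted Terms under DNNF Constraints: A Dichotomy for Hereditary Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Once a propositional constraint has been compiled into DNNF, linear objective functions can be optimized over its models in polynomial time. Le Berre, Lonca and Marquis showed that the problem becomes NP-hard when the objective is given by weighted terms, i.e., conjunctions of literals. We locate the boundary between these two cases. The *interaction number* $\mu$ of a set of terms is the largest number of jointly consistent terms in it that each contain two literals absent from the others. We optimize over any DNNF formula in time polynomial in the input size and in $N^{\mu\log(\mu+2)}$, where $N$ is the total size of the terms. The terms may have any length and mix both polarities, the weights may have any sign, and the aggregator may be sum or leximax. Conversely, on every hereditary class of term sets (one closed under deletion, conditioning and renaming) with unbounded $\mu$, optimization is NP-hard already for OBDD constraints. The algorithm rests on a short inclusion–exclusion formula. It cannot be replaced by a black-box reduction to the linear case: even for $\mu=1$, a deterministic algorithm that sees the constraint only through linear optimization queries needs superpolynomially many of them.

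## Introduction

A product catalogue changes slowly, while the prices and preferences attached to it differ from one customer to the next. It is therefore natural to compile the catalogue once into a formula $\phi$, and to optimize many objective functions over the models of $\phi$. These objectives are often not linear. Consider a vendor of servers with options $A,B,C,D,\dots$, and a contract which defines three mutually exclusive bundles $A\wedge\neg B$, $B\wedge\neg C$ and $C\wedge\neg A$. Each bundle carries a fee or a rebate. It also changes the prices of other options, which gives weighted terms such as $A\wedge\neg B\wedge D$. A real contract may combine several such schemes, each with many long bundles. We ask which shapes of contract can be handled efficiently for every compiled catalogue.

Le Berre, Lonca and Marquis (2014) classified the optimization query for the languages of the knowledge compilation map (Darwiche and Marquis 2002). Their central positive result, Proposition 3, is that linear objectives are tractable on DNNF. For weighted terms they proved NP-hardness, even for OBDD constraints and positive terms of size two with nonnegative weights. They also gave a polynomial-time algorithm for a bounded number of terms. Koriche et al. (2016) later obtained fixed-parameter algorithms for quadratic and submodular objectives on subsets of DNNF.

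Other tractability results restrict the feasible set further. Fischer, Fischer and McCormick (2018) treat nested monomials over matroids. Capelli, Del Pia and Di Gregorio (2023) treat sets of terms that are $\beta$-acyclic or have small incidence treewidth, under cardinality constraints. Acyclicity and treewidth of the objective do not suffice for arbitrary compiled constraints, since pairwise disjoint terms of size two are already hard on OBDDs.

Our contribution is to show that disjoint terms of size two are the only obstruction. The interaction number $\mu$ counts how many of them can be obtained by deleting terms and conditioning. **Optimization over DNNF takes polynomial time whenever $\mu$ is bounded, and it is NP-hard on every hereditary class on which $\mu$ is unbounded.** Linear objectives are the case $\mu=0$, and $n$ non-linear terms give $\mu\le n$. A contract with $k$ schemes as above has $\mu\le k$, however many bundles and prices it contains.

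The main difficulty comes from terms which contradict one another. Even with a single scheme, the best configuration may lie in no bundle, so one must optimize over $\phi$ conjoined with an unbounded number of clauses. We show that no polynomial number of linear optimization queries can do this in general. Instead, we write the conjunction of these clauses as a *signed* sum of polynomially many terms. We then propagate minimum-cost bases of a vector space through the circuit.

The second step adapts the rank-based method of Bodlaender et al. (2015). The signed sum is the main new ingredient. Its starting point is inclusion–exclusion over consistent sets of terms (Iwama 1989), which has exponentially many summands even when $\mu=0$. Hyperedges with two private vertices also appear in the expanded minor matchings of Yolov (2016), who uses them to bound the number of minimal transversals of hypergraphs of bounded rank.

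The next section fixes the notation. We then establish the dichotomy, treating the intractable cases first. Two further sections give the lower bound for reductions to the linear case and discuss parameterized complexity. Full proofs are in the appendix.

## Formal Preliminaries

Each instance comes with a finite set PS of variables. The complement of a literal $\ell$ is written ${\sim}\ell$. A set of literals is *consistent* if it contains no complementary pair. A *term* is a consistent set of literals, read as a conjunction.

For any set $V$ of literals, $\langle V\rangle$ is the function equal to $1$ on the interpretations satisfying every literal of $V$, and to $0$ elsewhere. Thus $\langle V\rangle\langle V'\rangle=\langle V\cup V'\rangle$. A set $S$ of terms is *consistent* if its union $\bigcup S$ is.

**Definition 1 (DNNF).** A DNNF formula is a rooted acyclic circuit with $\wedge$- and $\vee$-nodes, whose leaves are literals or Boolean constants, and in which the children of each $\wedge$-node mention pairwise disjoint sets of variables (Darwiche 2001).

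We use the standard inclusions $\mathrm{OBDD}_<\subseteq\mathrm{OBDD}\subseteq\mathrm{FBDD}\subseteq\text{d-DNNF}\subseteq\mathrm{DNNF}$ (Darwiche and Marquis 2002).

A *polynomial representation*, or simply a *base*, is a finite family of pairs $(t_i,w_i)$, where $t_i$ is a term and $w_i$ is a rational number written in binary. The *scores* of an interpretation $\omega$ are the numbers $w_i\langle t_i\rangle(\omega)$. With the aggregator $\oplus=\Sigma$, the value $f(\omega)$ is their sum. With $\oplus=\mathit{leximax}$, it is their list in non-increasing order, and lists are compared lexicographically. All statements below hold for both aggregators. A *linear function* is a weighted sum of terms of size at most one.

We write $T$ for the set of terms of the base, $N=2+\sum_{t\in T}(|t|+1)$ for its size, and $I$ for the size of the whole input.

**Definition 2 (OPT).** Let $L$ be a language and $\mathcal C$ a class of finite sets of terms. An instance of $\mathrm{OPT}[L,\mathcal C,\oplus]$ consists of $\phi\in L$ and a base with $T\in\mathcal C$. The task is to return a model of $\phi$ minimizing $f$, or "no solution" if $\phi$ has no model.

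The *conditioning* of $T$ by a term $\gamma$ is $\{t\setminus\gamma : t\in T,\ t\cup\gamma\text{ consistent}\}$.

**Definition 3 (hereditary class).** A class $\mathcal C$ is *hereditary* if it is closed under deleting terms, conditioning, and injective renaming of variables.

**Definition 4 (interaction number).** Let $S$ be a set of terms. A literal of $t\in S$ is *private* in $S$ if it belongs to no other term of $S$. The set $S$ is an *interaction set* if it is consistent and each of its terms has at least two private literals. The *interaction number* $\mu(T)$ is the largest size of an interaction set $S\subseteq T$.

The following facts come directly from the definition.

1. A subset of an interaction set is an interaction set. Hence $\mu(T)\le\mu(T\cup T')\le\mu(T)+\mu(T')$.
2. We have $\mu(T)=0$ exactly when every term has at most one literal.
3. An interaction set in a conditioning of $T$ lifts to one in $T$. Hence the class of all $T$ with $\mu(T)\le k$ is hereditary.
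4. Take a family of terms, called contexts, any two of which are inconsistent or comparable by inclusion. If every term of $T$ is a context plus at most one literal, then $\mu(T)\le1$. Indeed, of two consistent terms, the one with the smaller context has at most one private literal.

Negative literals cannot simply be replaced by fresh variables. The $n$ terms $x_1\wedge\dots\wedge x_{j-1}\wedge\neg x_j\wedge y_j$, for $1\le j\le n$, have $\mu=1$. After such a replacement they have $\mu=n$.

## Hereditary Classes of Polynomial Representations

### Intractable Cases

A large interaction set can be conditioned into many disjoint terms of size two. The resulting problem is close to finding a path that avoids forbidden pairs (Gabow, Maheshwari and Osterweil 1976), and is hard for a similar reason.

**Proposition 1.** *If $\mathcal C$ is hereditary and $\mu$ is unbounded on $\mathcal C$, then $\mathrm{OPT}[\mathrm{OBDD}_<,\mathcal C,\oplus]$ is NP-hard, even when all weights equal $1$.*

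### Tractable Cases

Fix $T$ and an integer $k\ge\mu(T)$. Let $\Lambda$ be the set of literals occurring in $T$.

**Definition 5 (cover).** A set $U\subseteq\Lambda$ *covers* a term $t$ if $|t\setminus U|\le1$. We write $E(U)$ for the set of terms of $T$ covered by $U$, and say that $U$ covers $S$ when $S\subseteq E(U)$.

Once $U$ is known to hold, the terms it covers contribute linearly to the objective. Covers with a short description always exist:

**Lemma 1.** *Every consistent $S\subseteq T$ has a subset $C$ of at most $k$ terms such that $\bigcup C$ covers $S$.*

We can therefore guess a cover of the terms satisfied by an optimal model. It remains to force all uncovered terms to be false. This leads us to study functions of the form
$$F_T=\prod_{t\in T}\bigl(1-\langle t\rangle\bigr)=\sum_{S\subseteq T}(-1)^{|S|}\bigl\langle\textstyle\bigcup S\bigr\rangle .\tag{1}$$

We group the summands according to a canonical cover. Fix a strict total order $\prec$ on the subsets of $\Lambda$ in which sets of smaller cardinality come first. For consistent $S\subseteq T$, let $\mathrm{cov}(S)$ be the first set that covers $S$.

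A *piece* is a term of $T$, a term of $T$ with one literal removed, a singleton subset of $\Lambda$, or the empty set. There are at most $2N$ pieces. Let $\mathcal U_j$ be the family of unions of at most $j$ pieces, so that $|\mathcal U_j|\le(2N)^j$.

The next notion certifies that a cover is not the first one.

**Definition 6 (exchange).** Let $U\subseteq\Lambda$. An *exchange* $e$ for $U$ consists of a set $U_e\prec U$ and, for each literal $a$ of $A_e=U_e\setminus U$, a term $t_{e,a}\in T$ such that
$$t_{e,a}\setminus U=\{a\},\qquad t_{e,a}\setminus U_e=\{r_{e,a}\},$$
where the literals $r_{e,a}$, for $a\in A_e$, are pairwise distinct. The set $A_e$ may be empty. Put $Y_e=\{t_{e,a}:a\in A_e\}$. The exchange *applies* to $S$ if $Y_e\subseteq S\subseteq E(U_e)$.

**Lemma 2.** *Let $S\subseteq T$ be consistent.*

*(a) $\mathrm{cov}(S)\subseteq\bigcup S$ and $\mathrm{cov}(S)\in\mathcal U_{2k}$.*

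*(b) For every $U\subseteq\Lambda$, we have $\mathrm{cov}(S)=U$ if and only if $U$ covers $S$ and no exchange for $U$ applies to $S$.*

There may be exponentially many exchanges. However, those which apply simultaneously bring in few new literals. Put $h(k)=\sum_{q=1}^k\lfloor k/q\rfloor$. Then $h(0)=0$, and $h(k)\le k(1+\ln k)$ for $k\ge1$.

**Lemma 3.** *Let $J$ be a set of exchanges for $U$ which all apply to one consistent set $Y\subseteq T$. Then $\bigl|\bigcup_{e\in J}A_e\bigr|\le h(k)$.*

A second inclusion–exclusion, this time over exchanges, now shortens (1). For $V,W\subseteq\Lambda$, define
$$Q(V,W)=V\cup\{{\sim}z:\ t\setminus W=\{z\}\text{ for some }t\in T,\text{ and the variable of }z\text{ does not occur in }V\}.$$
Let $\mathcal Q_k(T)$ consist of the consistent sets $Q(V,W)$ with $V\in\mathcal U_{2k+h(k)}$ and $W\in\mathcal U_k$. This family has at most $(2N)^{3k+h(k)}$ members, and it can be listed by enumerating tuples of pieces.

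**Proposition 2.** *If $\mu(T)\le k$, then $F_T$ is an integer linear combination of the functions $\langle Q\rangle$ with $Q\in\mathcal Q_k(T)$.*

The coefficients never have to be computed, because the next lemma needs only the list of terms. It is the representative-set technique of Bodlaender et al. (2015), applied to the nodes of a DNNF formula.

**Lemma 4.** *Given a DNNF formula $\phi$, a linear function $g$ and terms $Q_1,\dots,Q_R$, one can compute in polynomial time a set $M$ of at most $R$ models of $\phi$ with the following property. Let $H$ be any $\{0,1\}$-valued integer linear combination of the $\langle Q_i\rangle$. For every model $\omega$ of $\phi$ with $H(\omega)=1$, some $\omega'\in M$ satisfies $H(\omega')=1$ and $g(\omega')\le g(\omega)$.*

Lemma 1, Proposition 2 and Lemma 4 together give the algorithm.

**Proposition 3.** *Given a DNNF formula $\phi$ and any base, with $\mu=\mu(T)$, one can find an optimal model or report that $\phi$ has none in deterministic time*
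$$N^{O(\mu\log(\mu+2))}\cdot I^{O(1)}.$$

Our main result follows.

**Proposition 4 (dichotomy).** *Let $\mathrm{OBDD}_<\subseteq L\subseteq\mathrm{DNNF}$, let $\mathcal C$ be hereditary, and let $\oplus\in\{\Sigma,\mathit{leximax}\}$. If $\mu$ is bounded on $\mathcal C$, then $\mathrm{OPT}[L,\mathcal C,\oplus]$ is solvable in polynomial time. Otherwise it is NP-hard, even when all weights equal $1$.*

In particular, compiling into $\mathrm{OBDD}_<$ rather than DNNF makes no further hereditary class tractable. Neither does restricting the weights to be positive.

## Reductions to Linear Representations

One might hope to prove Proposition 3 by splitting into cases and calling the algorithm for linear objectives in each case. To formalize this, let a *linear query* consist of a term $\gamma$ and a linear function $g$. Its answer is some model of $\phi\wedge\gamma$ minimizing $g$, or "no solution". An algorithm may choose its queries adaptively, and it must be correct however ties are broken in the answers.

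**Proposition 5.** *For every large enough $d$ there is a base of size $2^{O(d\log d)}$, with pairwise inconsistent terms (so $\mu\le1$) and all weights equal to $1$, having the following property. Every deterministic algorithm which optimizes this base, and accesses $\phi$ only through linear queries, makes at least $2^{d^2/(\log d)^{O(1)}}$ queries in the worst case. This holds even if $\phi$ is promised to be a DNF formula of size $2^{O(d\log d)}$.*

The bound is superpolynomial in the size of the instance and needs no complexity assumption. Its proof uses the unambiguous DNF formulae of Balodis et al. (2021). Since DNF is a subset of DNNF, Proposition 3 solves the same instances in polynomial time when the formula itself is given.

## Some Parameterized Complexity Results

The degree of the polynomial in Proposition 3 grows with $\mu$. Some growth is necessary unless $\mathrm{FPT}=\mathrm{W}[1]$:

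**Proposition 6.** *Optimization over $\mathrm{OBDD}_<$ is W[1]-hard with parameter $\mu$, even when all literals are positive and all weights equal $1$.*

We finally compare $\mu$ with the number $n$ of terms. Proposition 8 of Le Berre, Lonca and Marquis (2014) asserts fixed-parameter tractability in $n$ for every language supporting conditioning and consistency testing. The algorithm in its proof has a factor $|\mathrm{PS}|^n$, so it establishes polynomial time for each fixed $n$. Lemma 4 yields the stronger assertion for DNNF. For the language PI of prime implicates, which supports both operations, the assertion fails unless $\mathrm{FPT}=\mathrm{W}[1]$.

**Proposition 7.** *Optimization over DNNF takes time $2^{O(n)}I^{O(1)}$ if at most $n$ terms have two or more literals. Optimization over PI is W[1]-hard with the number of terms as parameter.*

## Conclusion

Assuming $\mathrm P\ne\mathrm{NP}$, we have identified all hereditary classes of weighted terms that can be optimized in polynomial time over DNNF constraints. The table below holds for both aggregators and for every language between $\mathrm{OBDD}_<$ and DNNF.

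| Terms of the base | Complexity | Reference |
|---|---|---|
| $\mu=0$ | polynomial | Le Berre, Lonca and Marquis (2014) |
| $\mu$ bounded | polynomial | Proposition 3 |
| $\mu$ as a parameter | in XP, and W[1]-hard | Propositions 3 and 6 |
| hereditary class, $\mu$ unbounded | NP-hard | Proposition 1 |

The logarithm in the exponent of Proposition 3 comes only from Lemma 3. We do not know whether the exponent can be lowered to $O(\mu)$.

## Appendix: Proofs

In all the lower bounds the weights equal $1$. For either aggregator, an optimal model then falsifies every term if and only if some model does.

**Proof of Proposition 1.** Given $s$, take an interaction set $S$ of size $3s$ inside a member of $\mathcal C$. Choose two private literals in each term, and condition $S$ by all the other literals of $\bigcup S$. The result belongs to $\mathcal C$. It consists of $3s$ terms of size two, and their variables are pairwise disjoint because $S$ is consistent.

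At least $s$ of these terms have the same number $p\in\{0,1,2\}$ of negative literals. One value of $p$ works for infinitely many $s$, and we fix it. By deletion and renaming, $\mathcal C$ contains every set of variable-disjoint terms of size two with $p$ negative literals each.

We reduce from the problem of deciding whether a graph without isolated vertices has an independent set of size at least $\kappa$. For each edge $e=uv$, create a term $\{\ell_{u,e},\ell_{v,e}\}$ of weight $1$, on two fresh variables and with $p$ negative literals. Name the variables so that those attached to one vertex are consecutive in $<$.

Let $\phi$ say that, for each vertex $u$, all the literals $\ell_{u,e}$ have the same truth value, and that this value is true for at least $\kappa$ vertices. An OBDD for $\phi$ only has to remember a counter and the value for the current vertex, so it can be built in polynomial time. A model falsifies every term exactly when its true vertices are independent. ∎

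**Proof of Lemma 1.** Choose $C\subseteq S$ maximizing $2|\bigcup C|-3|C|$. Removing a term with at most one private literal in $C$ would increase this quantity. Hence $C$ is an interaction set, and $|C|\le k$. Adding a term with at least two literals outside $\bigcup C$ would also increase it. Hence $\bigcup C$ covers $S$. ∎

**Proof of Lemma 2.** (a) Let $U=\mathrm{cov}(S)$. The set $U\cap\bigcup S$ also covers $S$, so $U\subseteq\bigcup S$ by minimality.

Take $C$ from Lemma 1 and put $D=\bigcup C$. Each $t\in C$ has at most one literal outside $U$. Therefore $D\cap U=\bigcup_{t\in C}(t\cap U)$ is a union of at most $k$ pieces, and $|D\setminus U|\le k$. Since $D$ covers $S$, we have $|U|\le|D|$, and so $|U\setminus D|\le|D\setminus U|\le k$. Thus $U\in\mathcal U_{2k}$.

(b) If $\mathrm{cov}(S)=U$, then $U$ covers $S$ and no earlier set does, so no exchange applies.

Conversely, suppose that $U$ covers $S$ but $U'=\mathrm{cov}(S)$ differs from $U$. Then $U'\prec U$. We construct an exchange which applies to $S$, using the matching argument familiar from crown decompositions for vertex cover (Cygan et al. 2015).

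Put $A=U'\setminus U$. For $A'\subseteq A$, define
$$\Gamma(A')=\bigcup\{t\setminus U':t\in S,\ t\cap A'\ne\emptyset\},\qquad U''=(U'\setminus A')\cup\Gamma(A').$$
Let $t\in S$. If $t$ misses $A'$, then $t\setminus U''\subseteq t\setminus U'$. If $t$ meets $A'$, then $t\setminus U''\subseteq t\cap A'\subseteq t\setminus U$. In both cases $U''$ covers $t$. As $U'$ is a cover of minimum cardinality, $|\Gamma(A')|\ge|A'|$.

Since $\Gamma(A')=\bigcup_{a\in A'}\Gamma(\{a\})$, Hall's theorem gives pairwise distinct literals $r_a\in\Gamma(\{a\})$ for $a\in A$. Choose $t_a\in S$ containing $a$ and $r_a$. Both $U$ and $U'$ cover $t_a$, so $t_a\setminus U=\{a\}$ and $t_a\setminus U'=\{r_a\}$. Hence $U'$ and the terms $t_a$ form an exchange for $U$ which applies to $S$. ∎

**Proof of Lemma 3.** Let $J'\subseteq J$, and let $P$ be the set of literals that belong to $A_e$ for exactly one $e\in J'$. We claim that $|P|\le k$.

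For $a\in P$, let $e(a)$ be that exchange, and put $t_a=t_{e(a),a}$ and $r_a=r_{e(a),a}$. The terms $t_a$ lie in $Y$, so they form a consistent set. Since $t_a\setminus U=\{a\}$, they are distinct, and $a$ is private to $t_a$ among them. Moreover $r_a\ne a$, because $a\in U_{e(a)}$ and $r_a\notin U_{e(a)}$. It follows that $r_a\in U$.

Suppose that $r_a\in t_b$ for some $b\in P\setminus\{a\}$, and write $e=e(a)$. The set $U_e$ covers $t_b$ and omits $r_a$, so $t_b\setminus U_e=\{r_a\}$. We have $b\ne r_a$, since $b\notin U$. Hence $b\in U_e\setminus U=A_e$, which forces $e(b)=e$. But then $r_{e,b}=r_{e,a}$, contrary to Definition 6.

Thus $r_a$ is a second private literal of $t_a$. The terms $t_a$ form an interaction set, and the claim follows.

We finish with a harmonic-sum argument of the kind used for unique coverage (Demaine et al. 2008). If $|J'|=q\ge1$, the claim gives some $e\in J'$ with $|A_e\cap P|\le\lfloor k/q\rfloor$. Deleting this $e$ from $J'$ removes at most $\lfloor k/q\rfloor$ literals from $\bigcup_{e'\in J'}A_{e'}$. Starting from $J$ and deleting exchanges in this way until none remains, we obtain
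$$\Bigl|\bigcup_{e\in J}A_e\Bigr|\le\sum_{q\ge1}\lfloor k/q\rfloor=h(k).\qquad∎$$

**Proof of Proposition 2.** *Step 1: regrouping the sum.* For $U\subseteq\Lambda$ and a set $J$ of exchanges for $U$, put
$$Y_J=\bigcup_{e\in J}Y_e,\qquad X_{U,J}=E(U)\cap\bigcap_{e\in J}E(U_e).$$
For consistent $S\subseteq T$, Lemma 2(b) gives
$$\mathbf 1[\mathrm{cov}(S)=U]=\mathbf 1[S\subseteq E(U)]\prod_e\bigl(1-\mathbf 1[Y_e\subseteq S\subseteq E(U_e)]\bigr)=\sum_J(-1)^{|J|}\,\mathbf 1[Y_J\subseteq S\subseteq X_{U,J}],$$
where $e$ ranges over the exchanges for $U$, and $J$ over the sets of such exchanges. By Lemma 2(a), it follows that
$$\bigl\langle{\textstyle\bigcup S}\bigr\rangle=\sum_{U\in\mathcal U_{2k}}\sum_J(-1)^{|J|}\,\mathbf 1[Y_J\subseteq S\subseteq X_{U,J}]\;\langle U\rangle\bigl\langle{\textstyle\bigcup S}\bigr\rangle .$$
This identity also holds for inconsistent $S$, since both sides vanish. Substituting it in (1) and summing over $S$ yields
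$$F_T=\sum_{U\in\mathcal U_{2k}}\ \sum_{J:\,Y_J\subseteq X_{U,J}}(-1)^{|J|+|Y_J|}\,G_{U,J},$$
where
$$G_{U,J}=\bigl\langle U\cup{\textstyle\bigcup Y_J}\bigr\rangle\prod_{t\in X_{U,J}\setminus Y_J}\bigl(1-\langle t\rangle\bigr).$$

It suffices to show that each $G_{U,J}$ in this sum is either identically zero or equal to $\langle Q\rangle$ for some $Q\in\mathcal Q_k(T)$. Fix $U$ and $J$, drop the subscripts, and suppose that $G(\omega)=1$ for some $\omega$.

*Step 2: the set $V$.* Put
$$V=U\cup{\textstyle\bigcup Y}=U\cup\bigcup_{e\in J}A_e .$$
As $\omega$ satisfies $V$, both $V$ and $Y$ are consistent. Every $e\in J$ applies to $Y$, because $Y_e\subseteq Y\subseteq X\subseteq E(U_e)$. Lemma 3 therefore gives $V\in\mathcal U_{2k+h(k)}$.

*Step 3: $G$ is a term.* Put $K=U\cap\bigcap_{e\in J}U_e$. The sets $U$ and $U_e$, for $e\in J$, all lie between $K$ and $V$. We claim that
$$X\setminus Y=\{t\in T:\ t\setminus K=\{z\}\text{ for some }z\notin V\}.\tag{2}$$
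A term $t\in X\setminus Y$ is false in $\omega$, so it contains a literal $z\notin V$. Each of the sets $U$ and $U_e$ covers $t$ and omits $z$, and therefore contains $t\setminus\{z\}$. Hence $t\setminus K=\{z\}$. Conversely, a term on the right of (2) is covered by every superset of $K$, so it lies in $X$. It is not contained in $V$, so it does not lie in $Y$. This proves (2).

For $t$ and $z$ as in (2), the factor $1-\langle t\rangle$ equals $\langle\{{\sim}z\}\rangle$ on the models of $V$. If the variable of $z$ occurs in $V$, then ${\sim}z\in V$ and the factor is redundant. Let $Z$ be the set of literals $z$ whose variable does not occur in $V$ and which satisfy $t\setminus K=\{z\}$ for some $t\in T$. Then
$$G=\bigl\langle V\cup\{{\sim}z:z\in Z\}\bigr\rangle .$$
Since $G(\omega)=1$, the set $Z$ has no complementary pair. It shares no variable with $K$, so $K\cup Z$ is consistent.

*Step 4: the set $W$.* For each $z\in Z$, choose $t_z\in T$ with $t_z\setminus K=\{z\}$. Put
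$$W=\bigcup_{z\in Z}(t_z\setminus\{z\})\subseteq K,$$
and let $Z_0\subseteq Z$ be inclusion-minimal among the subsets giving the same union.

The terms $t_z$, for $z\in Z_0$, are distinct and contained in the consistent set $K\cup Z$. Among them, $z$ is private to $t_z$. By minimality, $t_z\setminus\{z\}$ contains a literal lying in no other $t_{z'}\setminus\{z'\}$ with $z'\in Z_0$. This literal belongs to $K$, so it differs from every $z'$, and it is private too. These terms thus form an interaction set. Hence $|Z_0|\le k$ and $W\in\mathcal U_k$.

Finally, let $z$ be a literal whose variable does not occur in $V$. If $z\in Z$, then $t_z\setminus W=\{z\}$. Conversely, if $t\setminus W=\{z\}$ for some $t\in T$, then $t\setminus K=\{z\}$, because $W\subseteq K$ and $z\notin K$; so $z\in Z$. Therefore $G=\langle Q(V,W)\rangle$, and $Q(V,W)\in\mathcal Q_k(T)$. ∎

**Proof of Lemma 4.** We first transform $\phi$, in polynomial time, so that internal nodes have two children, the children of each $\vee$-node mention the same variables, and the root mentions all of PS. Missing variables $x$ are supplied by conjoining $x\vee\neg x$. For a node $v$, let $\mathrm{Mod}(v)$ be its set of satisfying assignments over the variables it mentions.

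Discard the constant part of $g$. For a partial assignment $\alpha$, let $g(\alpha)$ be the total weight of the literals it makes true. Let $q(\alpha)\in\mathbb F_2^R$ have $i$-th coordinate $1$ exactly when $\alpha$ falsifies no literal of $Q_i$. For assignments with disjoint domains,
$$g(\alpha\cup\beta)=g(\alpha)+g(\beta),\qquad q(\alpha\cup\beta)=q(\alpha)\odot q(\beta),$$
where $\odot$ is the coordinatewise product.

Say that a subset $M$ of a set $B$ of assignments *represents* $B$ if, for every $\alpha\in B$,
$$q(\alpha)\in\operatorname{span}\{q(\alpha'):\alpha'\in M,\ g(\alpha')\le g(\alpha)\}.$$
This relation is transitive and is preserved by unions. It is also preserved by products over disjoint domains. Indeed, suppose that $q(\alpha)=\sum_iq(\alpha_i)$ and $q(\beta)=\sum_jq(\beta_j)$, with $g(\alpha_i)\le g(\alpha)$ and $g(\beta_j)\le g(\beta)$. Then $q(\alpha\cup\beta)=\sum_{i,j}q(\alpha_i\cup\beta_j)$ by bilinearity, and $g(\alpha_i\cup\beta_j)\le g(\alpha\cup\beta)$.

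An explicit list can be *reduced* to a representing subset of size at most $R$. Scan it in non-decreasing order of $g$, and keep an assignment whenever its vector is outside the span of those already kept. This takes polynomial time by Gaussian elimination.

We compute bottom-up a set $M_v$ of size at most $R$ which represents $\mathrm{Mod}(v)$. At a leaf, reduce $\mathrm{Mod}(v)$, which has at most one element. At an $\vee$-node, reduce the union of the sets of the two children. At an $\wedge$-node, reduce their product, which has at most $R^2$ elements. Let $M$ be the set obtained at the root.

On complete interpretations, $H$ is congruent modulo $2$ to a linear form in $q$. If $\omega$ is a model with $H(\omega)=1$, this form is nonzero on $q(\omega)$. It is therefore nonzero on $q(\omega')$ for some $\omega'\in M$ with $g(\omega')\le g(\omega)$. As $H$ is $\{0,1\}$-valued, $H(\omega')=1$. ∎

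**Proof of Proposition 3.** First let $\oplus=\Sigma$. Compute $k=\mu(T)$ by testing the subsets of $T$ of size $1,2,\dots$, stopping at the first size for which no interaction set exists.

There are at most $N^k$ consistent sets $C\subseteq T$ with $|C|\le k$. For each of them, put $U=\bigcup C$ and $T'=T\setminus E(U)$, and define
$$H_C=\langle U\rangle\,F_{T'},\qquad g_C=\sum_{i:\,t_i\in E(U)}w_i\langle t_i\setminus U\rangle .$$
The function $g_C$ is linear, and $f(\omega)=g_C(\omega)$ whenever $H_C(\omega)=1$.

Since $\mu(T')\le k$, Proposition 2 shows that $H_C$ is an integer linear combination of the functions $\langle U\cup Q\rangle$ with $Q\in\mathcal Q_k(T')$. Apply Lemma 4 to $\phi$, $g_C$ and the consistent sets among the $U\cup Q$, and call the result $M_C$. Return a member of $\bigcup_CM_C$ minimizing $f$, or "no solution" if this union is empty.

Every candidate is a model of $\phi$. Suppose that $\omega^*$ is an optimal model. The terms of $T$ that it satisfies form a consistent set, and Lemma 1 applied to this set gives a $C$ with $H_C(\omega^*)=1$. Lemma 4 then provides $\omega'\in M_C$ with $H_C(\omega')=1$ and
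$$f(\omega')=g_C(\omega')\le g_C(\omega^*)=f(\omega^*).$$
So the algorithm is correct. Each call to Lemma 4 has $R\le(2N)^{3k+h(k)}$, which gives the stated running time.

Now let $\oplus=\mathit{leximax}$, and let the base have $n$ pairs. List the distinct numbers among $0,w_1,\dots,w_n$ as $v_1<\dots<v_s$, and put $\rho(v_j)=(n+1)^j$. Two different sorted lists of $n$ scores are ordered by the largest value $v_j$ whose multiplicities differ: the list with fewer copies of $v_j$ is the smaller. Since $(n+1)^j>n(n+1)^{j-1}$, that list also has the smaller sum of $\rho$-values. It thus suffices to solve the problem for $\Sigma$ with the same terms and the weights $\rho(w_i)-\rho(0)$, which have polynomial length. ∎

**Proof of Proposition 4.** If $\mu$ is bounded on $\mathcal C$, apply Proposition 3, using $L\subseteq\mathrm{DNNF}$. Otherwise apply Proposition 1, using $\mathrm{OBDD}_<\subseteq L$. ∎

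**Proof of Proposition 5.** We use the following theorem of Balodis et al. (2021), in the form stated as Theorem 6 by Göös, Kiefer and Yuan (2021). For every large enough $d$ there is a Boolean function $\psi$ of $m\le d^{O(1)}$ variables such that:

- $\psi$ has a DNF whose terms are pairwise inconsistent and have at most $d$ literals;
- every CNF for $\psi$ has a clause with at least $c$ literals, for an integer $c\ge d^2/(\log d)^{O(1)}$.

It follows that some $z$ with $\psi(z)=0$ has this property: for every set $P$ of fewer than $c$ coordinates, some $z'$ agreeing with $z$ on $P$ has $\psi(z')=1$. Otherwise every zero of $\psi$ would be excluded by an implied clause with fewer than $c$ literals, and these clauses would form a CNF for $\psi$.

Put $b=\lceil\log_2m\rceil+2$, and replace each variable of $\psi$ by the parity of a block of $b$ fresh variables. Expand each term of the DNF by listing the suitable complete assignments to its blocks. This gives a set $T$ of at most $(2m+1)^d2^{bd}=2^{O(d\log d)}$ pairwise inconsistent terms. Give each of them weight $1$, and let $D$ be their disjunction. Let $\Omega_z$ be the set of interpretations whose block parities are $z$. No member of $\Omega_z$ satisfies $D$.

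Consider a query $(\gamma,g)$. Let $\pi$ be an interpretation which satisfies $\gamma$ and gives every other variable a value minimizing its contribution to $g$. Say that the query *exposes* $\omega\in\Omega_z$ if $\omega$ agrees with $\pi$ on at least $c$ whole blocks. In a uniformly random member of $\Omega_z$, the blocks are independent and each takes $2^{b-1}$ equally likely values. The exposed fraction of $\Omega_z$ is therefore at most
$$\binom mc2^{-(b-1)c}\le\bigl(m/2^{b-1}\bigr)^c\le2^{-c}.$$

We claim that if $\omega$ is not exposed, then every correct answer to the query for $D$ is also correct for $D\vee\omega$, where $\omega$ is viewed as a term. This is clear if $\omega$ falsifies $\gamma$. Otherwise, let $P$ be the set of blocks on which $\omega$ agrees with $\pi$, and take $z'$ as above. In each block where $z'$ differs from $z$, flip one variable on which $\omega$ differs from $\pi$. These flips preserve $\gamma$ and do not increase $g$. The resulting interpretation has block parities $z'$, so it satisfies $D$. The claim follows.

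Run the algorithm on $\phi=D$. If it makes fewer than $2^c$ queries, some $\omega\in\Omega_z$ is exposed by none of them. The same answers are then correct for $\phi=D\vee\omega$, and lead to the same output. For $D$, the output must be a model of $D$. For $D\vee\omega$, it must be $\omega$, the only model falsifying every term. This is a contradiction. ∎

**Proof of Proposition 6.** We reduce from the W[1]-hard problem of deciding whether a loopless graph on $\{1,\dots,p\}$ has a clique of size $\kappa$ (Cygan et al. 2015). The constraint $\phi$ is the conjunction of the following conditions on disjoint blocks of variables, where $1\le v\le p$.

- For each $i\le\kappa$ there is a block of variables $a_{i,v}$ and $b_{i,v}$. For some vertex $c_i$, the variable $a_{i,v}$ is true exactly when $v\le c_i$, and $b_{i,v}$ is true exactly when $v\ge c_i$.
- For each pair $i<j\le\kappa$ there is a block of variables $x_{i,j,v}$ and $x_{j,i,v}$. Exactly one $x_{i,j,u}$ and exactly one $x_{j,i,v}$ are true, and $uv$ is an edge.

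Each block has at most $p^2$ admissible assignments. Reading the blocks one after another gives an OBDD of polynomial size.

For all $i\ne j$, take the following terms, each of weight $1$:
$$\{a_{i,1},\dots,a_{i,v+1},x_{i,j,v}\}\quad(v<p),\qquad\{b_{i,v-1},\dots,b_{i,p},x_{i,j,v}\}\quad(v>1).$$
In a model of $\phi$ where $x_{i,j,v}$ is true, the first term holds exactly when $c_i>v$, and the second exactly when $c_i<v$. Hence a model falsifies all terms exactly when every true $x_{i,j,v}$ has $v=c_i$. Such a model exists if and only if there are $\kappa$ pairwise adjacent vertices.

The terms fall into $2\kappa$ families, in each of which a term is a context from a chain plus one literal. Facts 1 and 4 give $\mu\le2\kappa$. ∎

**Proof of Proposition 7.** As in the proof of Proposition 3, we may assume for the first assertion that $\oplus=\Sigma$. Let $T_2$ be the set of terms with at least two literals. For $S\subseteq T_2$, put $H_S=\langle\bigcup S\rangle F_{T_2\setminus S}$. This function is an integer linear combination of the at most $2^n$ functions $\langle\bigcup S'\rangle$ with $S'\subseteq T_2$ consistent.

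Where $H_S=1$, the satisfied terms of $T_2$ are exactly those of $S$, so $f$ agrees there with an explicit linear function. Every interpretation has $H_S=1$ for some $S$. Applying Lemma 4 for each $S$ and returning the best candidate therefore solves the problem in time $2^{O(n)}I^{O(1)}$.

For the second assertion, take a graph whose vertices are partitioned into $n$ classes. Deciding whether some independent set meets every class is W[1]-hard with parameter $n$ (Cygan et al. 2015). Let $\phi$ be the conjunction of the clauses $x_u\vee x_v$ over all edges $uv$. It is a positive CNF without subsumed clauses, so it belongs to PI. For each class, take the conjunction of its variables as a term of weight $1$.

The models of $\phi$ are the interpretations whose false variables form an independent set. Such a model falsifies all $n$ terms exactly when this set meets every class. ∎
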